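# Tangent Distance and the Limits of Image Registration from Adaptive Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical tangent distance aligns two images by linearizing a transformation manifold at a decreasing sequence of filter sizes. Like many registration methods, it sees the target only through a few inner products per level. We ask how accurate any such algorithm can be. We consider a known, compactly supported planar image, a smooth parametric model containing the translations, white Gaussian noise of level $\sigma$, and an initial error below a constant independent of $\sigma$. We prove lower bounds for all algorithms that choose arbitrary inner products in $k$ adaptive rounds. Under two conditions on the image spectrum, and with a bounded number of inner products per round, tangent distance matches these bounds up to a constant factor, uniformly in $k$ and $\sigma$. The optimal error follows a recursion in which each filter size is the Cramér–Rao bound of the image blurred at the previous size. The conditions hold for piecewise smooth images in which every infinitesimal transformation displaces an edge, and almost surely for Gaussian power-law textures of smoothness in $(0,1)$ under affine models. For the former, the optimal error has order $\sigma^{2-2^{1-k}}$. Hence $\log_2\log(1/\sigma)+O(1)$ rounds are necessary and sufficient to reach the order $\sigma^2$ of the best unrestricted estimator.

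*Keywords.* Image registration, tangent distance, hierarchical methods, adaptive measurements, minimax lower bounds.

## 1 Introduction

The transformed versions of a reference image form a manifold, and registration asks for the point of this manifold that explains a target image. Tangent distance [2] and the Lucas–Kanade method [3] replace the manifold by a tangent space. Since this approximation is local, both are usually run on a pyramid of blurred images, from coarse to fine [4, 5].

Vural and Frossard [1] set out to characterize this strategy for general transformation models. For twice differentiable images, they bounded the error of one step, identified the opposite effects of blurring on curvature and on noise, and derived an approximately geometric rule for the filter sizes. Three basic questions remain.

1. Is the hierarchy necessary? The convergence region established in [1] for the hierarchical method is no larger than the one established at a single scale.
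2. Does the method reach the best possible accuracy on images with edges, whose manifolds are not differentiable?
3. Could other filters, other optimizers or learned linear predictors do better?

We answer these questions in white noise, for a large class of images and a sufficiently good initialization. The competitors in the third question all access the target through inner products, chosen in the light of earlier answers. We therefore compare tangent distance with every algorithm of this kind.

Let $\gamma(\rho)$ be the smallest eigenvalue of the metric tensor of the manifold blurred at scale $\rho$, and consider the sequence
$$R_0=1,\qquad R_{k+1}=\min\{1,\ \sigma/\sqrt{\gamma(R_k)}\}.$$
Our main result needs two conditions. The image must be *balanced*: no band-pass filter collects much more gradient energy than the low-pass filter of equal bandwidth provides in each parameter direction. The profile $\gamma$ must be *regular*: it grows more slowly than $\rho^{-2}$, by a power. Under these conditions, **the smallest error achievable with $k$ rounds of boundedly many inner products has order $R_k$, and tangent distance with $k$ levels achieves it.** The limit $R_\infty$ is the order of the error of the best unrestricted estimator. These statements hold for each image individually.

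For piecewise smooth images in which every infinitesimal transformation displaces an edge, the successive optimal errors have orders $\sigma,\sigma^{3/2},\sigma^{7/4},\dots$, with limit $\sigma^2$. Thus **$\log_2\log(1/\sigma)+O(1)$ levels are necessary and sufficient for these images**. Halving the filter size takes about $2\log_2(1/\sigma)$ levels to reach the same scale. Doing without the hierarchy is expensive. To locate a translated disk with error of order $\sigma^2$, the number of inner products needed per round has order $\sigma^{-4}$ with one round, $\sigma^{-4/3}$ with two and $\sigma^{-4/7}$ with three.

The main difficulty is the lower bound. One round can already collect a constant fraction of all the information required, so counting total information does not suffice. We instead follow the information about the unknown translation scale by scale, and bound the speed at which it can advance toward fine scales.

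Section 2 formulates the problem. Section 3 analyzes tangent distance, and Section 4 gives the lower bounds. Section 5 combines them and treats specific image models. Section 6 discusses related work and Section 7 concludes. Proofs are in the appendices.

## 2 Image Registration from Linear Measurements

### 2.1 Problem formulation

Let $p\in L^2(\mathbb R^2)$ be real, nonzero and compactly supported. Let $\Lambda\subset\mathbb R^d$, $d\ge2$, be a closed ball centered at $0$. The transformed images are
$$p_\lambda(X)=p(a(\lambda,X)),$$
where $a$ is $C^\infty$ for $\lambda$ in a neighborhood of $\Lambda$ and each $a(\lambda,\cdot)$ is a diffeomorphism of the plane. We assume that the model contains the translations, so that $a((\tau,0),X)=X-\tau$ for $\tau\in\mathbb R^2$ with $(\tau,0)\in\Lambda$. In the sense of distributions,
$$\partial_ip_\lambda=v_i\cdot\nabla p_\lambda,\qquad v_i=(D_Xa)^{-1}\partial_ia,$$
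where $\partial_i=\partial/\partial\lambda^i$.

The target is
$$q=p_{\lambda_o}+\sigma W,\qquad \|\lambda_o\|\le r_0 .$$
Here $0<r_0\le1$ is at most half the radius of $\Lambda$. The variables $\langle W,u\rangle$, $u\in L^2$, are centered and jointly Gaussian with covariance $\langle u,u'\rangle$. All measurements share one realization of $W$.

A **$(k,m)$-algorithm** runs for $k$ rounds. In each round it chooses at most $m$ functions $u\in L^2$, depending measurably on earlier answers and on internal randomness, and receives the numbers $\langle q,u\rangle$. It then returns an estimate $\lambda_e$. It knows $p$, $a$ and $\sigma$, and its computation is unrestricted.

For example, take a least-squares matching cost with any linear prefilter. Its value up to an additive constant, its gradient and its Hessian at a given $\lambda$ require $O(d^2)$ inner products. Linear predictors applied to a warped target [6] also fit the definition. Nonlinear features of the target do not.

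Let $\mathcal E_{k,m}(\sigma)$ be the infimum of the $\varepsilon$ for which some $(k,m)$-algorithm satisfies
$$P(\|\lambda_e-\lambda_o\|\le\varepsilon)\ge3/4\quad\text{whenever }\|\lambda_o\|\le r_0 .$$
Define $\mathcal E_*(\sigma)$ in the same way, allowing every estimator based on all of $q$. Clearly $\mathcal E_*\le\mathcal E_{k,m}$.

The letters $c,C$ denote positive constants that may change between lines, and $\asymp$ denotes equality up to such constants. We write $\mathcal F$ for the unitary Fourier transform. All squares are parallel to the axes.

### 2.2 The tangent distance algorithm

Let $K_\rho$ be convolution with $(\pi\rho^2)^{-1}e^{-|X|^2/\rho^2}$, whose Fourier multiplier is $e^{-\rho^2|\xi|^2/4}$. The blurred manifold is smooth, with metric tensor
$$G_\rho(\lambda)=\big[\langle\partial_iK_\rho p_\lambda,\partial_jK_\rho p_\lambda\rangle\big]_{i,j}.$$

Fix filter sizes $1=\rho_0\ge\rho_1\ge\dots\ge\rho_k>0$ and set $\lambda_e^0=0$. Level $j=0,\dots,k-1$ proceeds as follows, with $\rho=\rho_j$ and $\lambda_r=\lambda_e^j$.

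1. Form the tangent vectors $t_i=\partial_iK_\rho p_{\lambda_r}$ and measure $y_i=\langle q,K_\rho t_i\rangle$ for $i=1,\dots,d$.
2. Starting from $\lambda=\lambda_r$, repeat $\lceil\log_2(\rho_j/\rho_{j+1})\rceil+2$ times the update
$$\lambda\leftarrow\lambda+G_\rho(\lambda_r)^{-1}\big[y_i-\langle K_\rho p_\lambda,t_i\rangle\big]_i. \tag{1}$$
3. Round the result to the grid $(r_0\rho_{j+1}/\sqrt d)\mathbb Z^d$ to obtain $\lambda_e^{j+1}$.

The algorithm returns $\lambda_e^k$, or $0$ if an iterate leaves $\Lambda$. It is a $(k,d)$-algorithm.

For rigid motions, the first update (1) is exactly the estimate studied in [1]. We make three changes. We filter after transforming, as in [5], which removes the bias caused by scale changes. We repeat the update with frozen tangent vectors, which needs no further access to the target. We also round, which is Le Cam's device for reusing data in one-step estimators [7, §5.7].

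### 2.3 Spectral profiles and the Cramér–Rao recursion

Define
$$\gamma(\rho)=\min_{\lambda\in\Lambda}\eta_{\min}(G_\rho(\lambda)),\qquad \Gamma_m(\rho)=\sup_{\lambda\in\Lambda}\ \sup_B\int_B|\xi|^2|\mathcal Fp_\lambda(\xi)|^2\,d\xi .$$
Here $\eta_{\min}$ is the smallest eigenvalue, and $B$ ranges over unions of $m$ squares of side $1/\rho$ placed anywhere in the frequency plane. Write $\Gamma=\Gamma_1$. These functions are nonincreasing in $\rho$. Moreover $\Gamma\le\Gamma_m\le m\Gamma$ and $\Gamma(\rho/2)\le4\Gamma(\rho)$. Lemma 1 in Appendix A shows that $\gamma\le C\Gamma$ on $(0,1]$.

We call the image **balanced** if, for some $\kappa$,
$$\Gamma(\rho)\le\kappa\gamma(\rho),\qquad0<\rho\le1. \tag{2}$$
We call a positive nonincreasing function $\Phi$ on $(0,1]$ **regular** if, for some $\alpha\in(0,1]$ and $L\ge1$,
$$\Phi(\rho')\le L(\rho/\rho')^{2-2\alpha}\Phi(\rho),\qquad0<\rho'\le\rho\le1. \tag{3}$$

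For any positive nonincreasing $\Phi$, set
$$R_0^\Phi(s)=1,\qquad R_{k+1}^\Phi(s)=\min\Big\{1,\ s\big/\sqrt{\Phi(R_k^\Phi(s))}\Big\}.$$
By induction, this quantity is nonincreasing in $k$ and in $\Phi$, and nondecreasing in $s$. Its limit is $R_\infty^\Phi(s)$, and we drop the superscript when $\Phi=\gamma$. The matrix $G_\rho/\sigma^2$ is the Fisher information of the blurred image observed in white noise, so $\sigma/\sqrt{\gamma(\rho)}$ is its worst-case Cramér–Rao bound.

Regularity makes the recursion stable. If $\rho_0=1$ and $\rho_{j+1}=\min\{1,b_js/\sqrt{\Phi(\rho_j)}\}$ with $b_j\ge1$, then
$$1\le\frac{\rho_k}{R_k^\Phi(s)}\le\prod_{j<k}\big(b_j\sqrt L\big)^{(1-\alpha)^{k-1-j}}. \tag{4}$$
Indeed, by (3) the ratios $\theta_j=\rho_j/R^\Phi_j(s)\ge1$ satisfy $\theta_{j+1}\le b_j\sqrt L\,\theta_j^{1-\alpha}$. In particular, multiplying $s$ by a constant changes $R_k^\Phi(s)$ by a factor bounded uniformly in $k$.

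## 3 Analysis of the Alignment Error with Tangent Distance

Our first result applies to any sequence of filter sizes.

**Theorem 1.** *There is $c_0>0$, depending only on the transformation model and the support of $p$, with the following property. Suppose that (2) holds at $\rho_0,\dots,\rho_{k-1}$ and that $r_0\le c_0/\sqrt\kappa$. Then $\|\lambda_e^j-\lambda_o\|\le r_0\rho_j$ for all $j\le k$, except with probability at most*
$$C_d\sum_{j<k}\exp\Big(-c_d\,r_0^2\,\frac{\rho_{j+1}^2\,\gamma(\rho_j)}{\sigma^2}\Big), \tag{5}$$
*where $c_d,C_d$ depend only on $d$.*

The proof is in Appendix A. Balance makes the blurred manifold nearly flat over a parameter range proportional to $\rho$. Within this range only the noise limits progress, so the next filter size can be a suitable multiple of the current Cramér–Rao bound.

Large transformations cost one extra round at small noise. The proof allows any $\lambda_o$ whose $r_0$-neighborhood lies in $\Lambda$. It also allows any starting point in $(r_0/\sqrt d)\mathbb Z^d$ within $r_0$ of $\lambda_o$, even one that depends on $q$. If $\lambda\mapsto p_\lambda$ is injective on $\Lambda$, its inverse is uniformly continuous. Least squares over a fixed, sufficiently fine finite net, followed by rounding, then supplies such a point with probability tending to one as $\sigma\to0$.

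## 4 Lower Bounds for Adaptive Registration Algorithms

We now turn to arbitrary algorithms. The next theorem requires neither balance nor a small $r_0$.

**Theorem 2.** *Let $\Phi:(0,1]\to(0,\infty)$ be nonincreasing, with $\Phi(\rho/2)\le4\Phi(\rho)$ and $\Phi\ge\Gamma_m$. There is an absolute constant $c>0$ such that the following hold for all $k\ge1$ and $\sigma>0$.*

*(i)* $\ \mathcal E_{k,m}(\sigma)\ge c\,r_0R^\Phi_{2k}(c\sigma)$.

*(ii) If $\Phi$ is regular, then $\mathcal E_{k,m}(\sigma)\ge c'r_0R_k^\Phi(\sigma)$, where $c'>0$ depends only on $\alpha$ and $L$.*

*(iii)* $\ \mathcal E_*(\sigma)\ge c\,r_0R^\Phi_\infty(c\sigma)$.

The proof is in Appendix B. The choice $\Phi=m\Gamma$ is allowed whenever $\Gamma$ is finite. Thus one round of arbitrary measurements is worth at most two steps of the recursion, and at most one when $\Phi$ is regular. Part (iii) shows that, up to constants, the scale where the recursion stalls limits nonlinear estimators as well.

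## 5 Optimality of Hierarchical Tangent Distance

Throughout this section we assume $r_0\le c_0/\sqrt\kappa$, where $\kappa$ is the constant in (2) at the scales concerned.

### 5.1 Main result

**Theorem 3.** *Let $p$ be balanced, and let $k\ge1$, $m\ge d$ and $\sigma>0$.*

*(a) We have*
$$c\,R_{2k}(c\sigma/\sqrt m)\ \le\ \mathcal E_{k,m}(\sigma)\ \le\ R_k\big(C\sigma\sqrt{\log 2k}\big).$$

*(b) If $\gamma$ is also regular, then*
$$c\,R_k(\sigma/\sqrt m)\ \le\ \mathcal E_{k,m}(\sigma)\ \le\ C\,R_k(\sigma),\qquad\mathcal E_*(\sigma)\asymp R_\infty(\sigma).$$
*In particular, $\mathcal E_{k,m}(\sigma)\asymp R_k(\sigma)$ for each fixed $m\ge d$.*

*Tangent distance attains the upper bounds, and the lower bounds hold for every $m\ge1$. The constants $c,C$ depend only on the model, the support of $p$, $\kappa$ and $r_0$, and in (b) also on $\alpha$ and $L$.*

Theorem 3 and its corollaries are proved in Appendix C. The schedule used in (b) is
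$$\rho_{j+1}=\min\Big\{1,\ \frac{C\sqrt{k-j}\ \sigma}{\sqrt{\gamma(\rho_j)}}\Big\}. \tag{6}$$
Apart from the constant $C$, it is determined by $k$, the noise level and the metric tensors of the blurred reference.

### 5.2 Smooth images, edges and textures

Call $X$ an *edge point* of an image if, near $X$, the image agrees with two functions in $C^1(\mathbb R^2)$ on the two sides of a $C^1$ arc through $X$, and these functions differ at $X$.

**Proposition 1.** *In each of the following cases,*
$$\gamma(\rho)\asymp\Gamma(\rho)\asymp\rho^{2\alpha-2},\qquad0<\rho\le1, \tag{7}$$
*with constants that depend on the image and the model. Hence Theorem 3(b) applies.*

*(a) Smooth images, with $\alpha=1$. Here $p\in H^1$, and the $\partial_ip_\lambda$ are linearly independent for each $\lambda\in\Lambda$.*

*(b) Images with edges, with $\alpha=1/2$. Here $p$ is a finite sum of terms $h1_\Omega$, with $h\in C^1(\mathbb R^2)$ and $\Omega$ a bounded Lipschitz domain. For each $\lambda\in\Lambda$ and $\zeta\ne0$, the field $\sum_i\zeta^iv_i$ is transversal to the arc at some edge point of $p_\lambda$.*

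*(c) Textures, with $0<\alpha<1$, almost surely. Here $p=\chi Z$, where $0\ne\chi\in C_c^\infty$ and $Z$ is a centered stationary Gaussian field with spectral density $S(\xi)\asymp(1+|\xi|)^{-2-2\alpha}$. The maps $a(\lambda,\cdot)$ are affine, and their parametrization has injective differential on $\Lambda$.*

The proof is in Appendix D. Case (b) includes a disk under translations. It also includes any polygon under the full affine group, since an affine field tangent to all sides vanishes at all vertices.

**Corollary 1.** *Assume (7) with $0<\alpha\le1$, and fix $m\ge d$. Uniformly in $k\ge1$ and $0<\sigma\le1$,*
$$\mathcal E_{k,m}(\sigma)\asymp\sigma^{(1-(1-\alpha)^k)/\alpha},\qquad\mathcal E_*(\sigma)\asymp\sigma^{1/\alpha}.$$
*If $\alpha<1$ and $A$ is a sufficiently large constant, the least $k$ with $\mathcal E_{k,m}(\sigma)\le A\sigma^{1/\alpha}$ is*
$$\frac{\log\log(1/\sigma)}{\log(1/(1-\alpha))}+O(1)\qquad(\sigma\to0).$$
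*The lower bounds also hold for $m=1$.*

For the smooth images of Proposition 1(a), a single level already gives the optimal order. For edges and textures, an unbounded number of levels is unavoidable. The case $m=1$ shows that tangent distance also uses the smallest possible total number of inner products, up to a factor $d+o(1)$.

### 5.3 Translations

For translations of images with power-law spectra, we can also determine the value of additional measurements per round.

**Corollary 2.** *Consider the translation model and let $0<\alpha<1$. Suppose that $|\mathcal Fp(\xi)|\le A|\xi|^{-1-\alpha}$ for all $\xi$, and that $\gamma(\rho)\ge\rho^{2\alpha-2}/A$ on $(0,1]$. Uniformly in $k\ge1$, $m\ge2$ and $0<\sigma\le1$,*
$$\mathcal E_{k,m}(\sigma)\asymp\max\Big\{\sigma^{1/\alpha},\ \big(\sigma m^{-(1-\alpha)/2}\big)^{(1-(1-\alpha)^k)/\alpha}\Big\}.$$

A disk satisfies these hypotheses with $\alpha=1/2$. An error of order $\sigma^2$ in $k$ rounds therefore takes $m\asymp\sigma^{-4/(2^k-1)}$ inner products per round.

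The $1/|\xi|$ amplitude spectrum often used to model natural images is the borderline case $\alpha=0$, and it behaves differently.

**Corollary 3.** *Consider the translation model. Suppose that $|\mathcal Fp(\xi)|\le A/|\xi|$ for all $\xi$, and that $\gamma(\rho)\ge\rho^{-2}/A$ for $\varepsilon\le\rho\le1$. With constants depending only on $A$ and $r_0$, the following hold for $\varepsilon\le c$.*

*(a) If $\varepsilon\le\sigma\le c/\log\log(1/\varepsilon)$, the least number of adaptive inner products giving accuracy $\varepsilon$ has order $\log(1/\varepsilon)/\log(1/\sigma)$. Tangent distance with geometrically decreasing filter sizes achieves this order.*

*(b) If $\sigma\ge C$, then $\mathcal E_*(\sigma)\ge c$.*

In the range (a), a geometric schedule with a noise-dependent ratio, the kind of schedule recommended in [1], is thus optimal up to a constant factor.

## 6 Discussion of Related Work

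Earlier analyses of hierarchical registration give sufficient conditions for particular algorithms. Besides [1], they include noiseless translations [8], descent methods for noisy translations [9], and the registration of spike images [10]. Kruse et al. [11] give a deterministic guarantee for a frequency-marched Newton method on rotations, under assumptions on the correlation landscape. These results do not bound the performance of competing algorithms.

The closest antecedent of Theorem 1 is the multiscale Newton method of Wakin, Donoho, Choi and Baraniuk [5]. It was designed for images with edges and already suggests rapidly decreasing scales. The growth of the blurred metric near edges was studied by Donoho and Grimes [12]. Theorem 3 identifies the schedule dictated by the noise and proves its optimality.

Cramér–Rao and Ziv–Zakai bounds for registration appear in [13, 14]. The rate $\sigma^2$ for locating a discontinuity is classical [15], and Arias-Castro and Zheng [16] study M-estimators for discontinuous one-dimensional templates. We do not claim these full-data rates as new. Our contribution is the accuracy available after each number of rounds. Estimation of a delay from nonadaptive compressive measurements is analyzed in [17].

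A $\log\log$ law is also known in adaptive sparse recovery. Indyk, Price and Woodruff [18] prove the upper bound by repeatedly shrinking a set of candidates. Price and Woodruff [19] prove the lower bound by showing that the total information grows at most geometrically; see also [20]. We share with [19] the reduction to orthonormal measurements and the idea of bounding new information by information already acquired. Their signals are coordinate vectors, whereas the translates of an image are strongly correlated and its spectrum is arbitrary. The inequality between scales in Lemma 3 handles this. Lemma 4 uses the standard second-moment method for Gaussian mixtures [21], in a form reminiscent of the $L^2$ phase of multiplicative chaos [22].

## 7 Conclusion

For balanced images with a regular profile, observed in white noise after a sufficiently good initialization, one recursion built from the metric tensor determines the order of the best error after every number of rounds of boundedly many linear measurements. Hierarchical tangent distance attains this order.

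We do not prove optimality for unbalanced images or for a noisy reference. Without regularity, our bounds differ by a factor of two in the number of rounds and a factor of order $\sqrt{\log 2k}$ in the noise level. We also count accesses to the target rather than arithmetic operations, so the repeated updates (1) are not charged.

## References

[1] E. Vural and P. Frossard, "A study of image analysis with tangent distance," arXiv:1401.2529, 2014.

[2] P. Simard, Y. LeCun and J. Denker, "Efficient pattern recognition using a new transformation distance," *NIPS*, 1992.

[3] B. Lucas and T. Kanade, "An iterative image registration technique with an application to stereo vision," *IJCAI*, 1981.

[4] N. Vasconcelos and A. Lippman, "A multiresolution manifold distance for invariant image similarity," *IEEE Trans. Multimedia*, 2005.

[5] M. Wakin, D. Donoho, H. Choi and R. Baraniuk, "The multiscale structure of non-differentiable image manifolds," *Proc. SPIE Wavelets XI*, 2005.

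[6] F. Jurie and M. Dhome, "Hyperplane approximation for template matching," *IEEE Trans. PAMI*, 2002.

[7] A. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[8] M. Lefébure and L. Cohen, "Image registration, optical flow and local rigidity," *J. Math. Imaging Vis.*, 2001.

[9] E. Vural and P. Frossard, "Analysis of descent-based image registration," arXiv:1302.3785, 2013.

[10] S. Buchanan, J. Yan, E. Haber and J. Wright, "Resource-efficient invariant networks: exponential gains by unrolled optimization," arXiv:2203.05006, 2022.

[11] F. Kruse, V. Debarnot, V. Kishore and I. Dokmanić, "Fast volume alignment by frequency-marched Newton method," arXiv:2603.15285, 2026.

[12] D. Donoho and C. Grimes, "Image manifolds which are isometric to Euclidean space," *J. Math. Imaging Vis.*, 2005.

[13] D. Robinson and P. Milanfar, "Fundamental performance limits in image registration," *IEEE Trans. Image Process.*, 2004.

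[14] C. Aguerrebere, M. Delbracio, A. Bartesaghi and G. Sapiro, "Fundamental limits in multi-image alignment," arXiv:1602.01541, 2016.

[15] I. Ibragimov and R. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[16] E. Arias-Castro and L. Zheng, "Template matching and change point detection by M-estimation," arXiv:2009.04072, 2020.

[17] A. Eftekhari, J. Romberg and M. Wakin, "Matched filtering from limited frequency samples," arXiv:1101.2713, 2011.

[18] P. Indyk, E. Price and D. Woodruff, "On the power of adaptivity in sparse recovery," *FOCS*, 2011.

[19] E. Price and D. Woodruff, "Lower bounds for adaptive sparse recovery," arXiv:1205.3518, 2012.

[20] E. Arias-Castro, E. Candès and M. Davenport, "On the fundamental limits of adaptive sensing," arXiv:1111.4646, 2011.

[21] Yu. Ingster and I. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

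[22] J.-P. Kahane, "Sur le chaos multiplicatif," *Ann. Sci. Math. Québec*, 1985.

[23] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *For $0<\rho\le1$, the map $\lambda\mapsto K_\rho p_\lambda$ is smooth into $L^2$, and*
$$\|\partial_iK_\rho p_\lambda\|\le C\sqrt{\Gamma(\rho)},\qquad\|\partial_i\partial_jK_\rho p_\lambda\|\le C\sqrt{\Gamma(\rho)}/\rho .$$
*The constant depends only on the model and the support of $p$.*

*Proof.* Smoothness follows by changing variables in the convolution integral, which moves the dependence on $\lambda$ into the Gaussian kernel and a smooth Jacobian.

For a compactly supported distribution $w$, let $[w]_\rho$ be the supremum of $\|1_B\mathcal Fw\|$ over squares $B$ of side $1/\rho$. Summing the Gaussian multiplier over a tiling by such squares gives
$$\|K_\rho w\|\le C[w]_\rho,\qquad\|\nabla K_\rho w\|\le C[w]_\rho/\rho .$$
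For $\chi\in C_c^\infty$, Minkowski's inequality gives $[\chi w]_\rho\le\|\mathcal F\chi\|_{L^1}[w]_\rho$.

The supports of all the $p_\lambda$ lie in one compact set, so we may cut off the fields $v_i$ outside a neighborhood of it. Hence $[\partial_ip_\lambda]_\rho\le C\sqrt{\Gamma(\rho)}$, which proves the first bound. The second follows from the same inequalities and
$$\partial_j\partial_ip_\lambda=(\partial_jv_i)\cdot\nabla p_\lambda+\operatorname{div}(v_i\,\partial_jp_\lambda)-(\operatorname{div}v_i)\,\partial_jp_\lambda.\qquad\square$$

*Proof of Theorem 1.* Consider level $j$, write $\rho=\rho_j$, and fix a deterministic $\lambda_r$ in the ball $U=\{\lambda:\|\lambda-\lambda_o\|\le r_0\rho\}\subset\Lambda$. Let $T\zeta=\sum_i\zeta^it_i$, $G=T^*T$ and $F(\lambda)=G^{-1}T^*K_\rho p_\lambda$. Then $DF(\lambda_r)=I$ and $\|G^{-1}T^*\|\le\gamma(\rho)^{-1/2}$. By Lemma 1, if $c_0$ is small enough,
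$$\|DF(\lambda)-I\|\le C\sqrt\kappa\,\|\lambda-\lambda_r\|/\rho\le1/2\qquad(\lambda\in U).$$

The update (1) is the map
$$\Psi(\lambda)=\lambda+F(\lambda_o)-F(\lambda)+N,\qquad N=\sigma G^{-1}[\langle W,K_\rho t_i\rangle]_i .$$
Thus $\|\Psi(\lambda)-\lambda_o\|\le\frac12\|\lambda-\lambda_o\|+\|N\|$ on $U$. Suppose that $\|N\|\le r_0\rho_{j+1}/8$. Then the iterates stay in $U$, and the last one has error at most $r_0\rho_{j+1}/4+2\|N\|\le r_0\rho_{j+1}/2$. Rounding adds at most $r_0\rho_{j+1}/2$.

Since $K_\rho$ is a contraction, the centered Gaussian vector $N$ has covariance at most $\sigma^2G^{-1}\preceq\sigma^2I/\gamma(\rho)$. The assumed bound on $N$ therefore fails with probability at most
$$2d\exp\big(-r_0^2\rho_{j+1}^2\gamma(\rho)/(128d\sigma^2)\big).$$
The ball $U$ contains at most $(2\sqrt d+1)^d$ points of the grid $(r_0\rho/\sqrt d)\mathbb Z^d$. Take a union bound over these deterministic points and over all levels. Outside an event of probability at most (5), the claim then follows by induction on $j$. $\square$

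## Appendix B. Proof of Theorem 2

We restrict $\lambda_o$ to translations $(\tau,0)$ and write $p_\tau=p(\cdot-\tau)$. Constants in this appendix are absolute unless stated otherwise. Put
$$\ell_j=2^{-j},\qquad w_j=\ell_j\sqrt{\Phi(\ell_j)}/\sigma .$$
The assumptions on $\Phi$ say that
$$w_j\text{ is nonincreasing and }2^jw_j\text{ is nondecreasing.} \tag{8}$$
Let $n_0$ be the least integer with $4\ell_{n_0}\le r_0$.

### B.1 Sensitivity of arbitrary measurements

**Lemma 2.** *Let $u_1,\dots,u_m$ be orthonormal, and let $f(\tau)=(\langle u_l,p_\tau\rangle)_{l\le m}$. For every square $Q$ of side $\ell\le1$, we have $f\in H^1(Q)$ and*
$$\frac1{|Q|}\int_Q|\nabla f|^2\le C\,\Gamma_m(\ell).$$

*Proof.* First truncate $\mathcal Fp$ to a large disk, so that $f$ is smooth. The truncated functions $f$ converge uniformly as the disk grows, and the bound passes to the limit by weak compactness in $H^1(Q)$.

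Let $B_\eta$ be the square of side $1/\ell$ centered at $\eta$, and let $\tau_Q$ be the center of $Q$. Set $\omega(\xi)=2\ell^2e^{i\xi\cdot\tau_Q}1_{B_0}(\xi)$. The function $\psi(\tau)=\int\omega(\xi)e^{-i\xi\cdot\tau}d\xi$ is at least $1$ on $Q$. By Plancherel's theorem applied to $\psi\nabla f$,
$$\int_Q|\nabla f|^2\le C\int\sum_l\Big|\int\omega(\eta-\xi)\,\xi\,\mathcal Fp(\xi)\,\overline{\mathcal Fu_l(\xi)}\,d\xi\Big|^2d\eta .$$
Define
$$e(\eta)=\int_{B_\eta}|\xi|^2|\mathcal Fp|^2,\qquad\theta(\eta)=\sum_l\int_{B_\eta}|\mathcal Fu_l|^2 .$$
The sum over $l$ is at most $4\ell^4e(\eta)$ by Bessel's inequality. It is at most $4\ell^4e(\eta)\theta(\eta)$ by Cauchy–Schwarz.

Write $\eta=\eta_0+z/\ell$ with $z\in\mathbb Z^2$ and $\eta_0\in[0,1/\ell)^2$. For fixed $\eta_0$, the squares $B_\eta$ tile the plane. The weights $\min\{1,\theta(\eta)\}$ thus lie in $[0,1]$ and sum to at most $m$, so
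$$\sum_ze(\eta)\min\{1,\theta(\eta)\}\le\Gamma_m(\ell).$$
Integrating over $\eta_0$ gives $\int_Q|\nabla f|^2\le C\ell^2\Gamma_m(\ell)$. $\square$

### B.2 Transfer of information between scales

Give $\tau$ the uniform distribution $\nu$ on $[0,\ell_{n_0})^2$. To bound the average success probability, it suffices to consider deterministic algorithms.

By Gram–Schmidt, adding measurements if necessary, we may assume that each round uses $m$ orthonormal functions orthogonal to all earlier ones. Let $Y_t$ denote the answers of the first $t$ rounds. Conditioning white noise on finitely many orthonormal coordinates leaves it white on their orthogonal complement. By induction on $t$, given $(\tau,Y_t)$ the next answer $y$ therefore has law $\mathcal N(f(\tau),\sigma^2I)$, where $f$ is as in Lemma 2 and is determined by $Y_t$.

For $j\ge n_0$, let $D_j$ be the dyadic square of side $\ell_j$ containing $\tau$. Define
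$$x_j(t)=\sqrt{I(\tau;Y_t\mid D_j)} .$$
Its square is the information acquired about the position of $\tau$ inside $D_j$. It is finite, because each round adds at most $\|p\|^2/(2\sigma^2)$. Set
$$\beta_{i,j}=\begin{cases}2^{i-j}w_i,&i\le j,\\(i-j+1)\,w_j,&i>j.\end{cases}$$

**Lemma 3.** *For all $j\ge n\ge n_0$,*
$$x_j(t+1)\le x_j(t)+C\Big(\beta_{n,j}+\sum_{i>n}\beta_{i,j}\,x_{i-1}(t)\Big). \tag{9}$$

*Proof.* For a function $h$ of $\tau$, let $h_i$ be the function obtained by averaging $h$ on each dyadic square of side $\ell_i$. Put $g=|f-f_j|^2/\sigma^2$. We first show that, everywhere and for every value of $Y_t$,
$$\sqrt{g_i}\le C\beta_{i,j}\qquad(i\ge n_0). \tag{10}$$

For $i\le j$, apply the Poincaré inequality on each square of side $\ell_j$, and then Lemma 2 on the square of side $\ell_i$. This gives $g_i\le C\ell_j^2\Phi(\ell_i)/\sigma^2=C\beta_{i,j}^2$.

In particular, the root mean square of $f-f_l$ on a dyadic square of side $\ell_l$ is at most $C\sigma w_l$. Hence $|f_{l+1}-f_l|\le C\sigma w_l$ everywhere. For $i>j$, write
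$$f-f_j=(f-f_i)+\sum_{l=j}^{i-1}(f_{l+1}-f_l)$$
and use (8). This proves (10).

Let $\pi$ be the posterior density of $\tau$ given $Y_t$, relative to $\nu$. It is positive and continuous. Use the chain rule, and compare the law of $y$ with $\mathcal N(f_j(\tau),\sigma^2I)$, which depends only on $(Y_t,D_j)$. This gives
$$x_j(t+1)^2-x_j(t)^2=I(\tau;y\mid Y_t,D_j)\le\tfrac12\,\mathbb E\int g\,\pi\,d\nu . \tag{11}$$

We replace $\pi$ by its dyadic averages, one scale at a time. Let $A_i=(\mathbb E\int g\,\pi_i\,d\nu)^{1/2}$. By (10), $A_n\le C\beta_{n,j}$.

For $i>n$, both $\pi_i$ and $\pi_{i-1}$ are constant on dyadic squares of side $\ell_i$. We may therefore replace $g$ by $g_i$ in both $A_i$ and $A_{i-1}$. The triangle inequality in $L^2$ and (10) yield
$$A_i-A_{i-1}\le C\beta_{i,j}\Big(\mathbb E\int(\sqrt{\pi_i}-\sqrt{\pi_{i-1}})^2d\nu\Big)^{1/2}.$$
The squared Hellinger distance is at most the relative entropy, and
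$$\mathbb E\int\pi_i\log\frac{\pi_i}{\pi_{i-1}}\,d\nu=x_{i-1}(t)^2-x_i(t)^2\le x_{i-1}(t)^2 .$$
Thus $A_i-A_{i-1}\le C\beta_{i,j}x_{i-1}(t)$. Finally $\pi_i\to\pi$ pointwise, so Fatou's lemma gives $\mathbb E\int g\pi\,d\nu\le\liminf_iA_i^2$. Summing over $i$ and using (11) proves (9). $\square$

### B.3 The scale at which all estimators fail

**Lemma 4.** *There is an absolute $c_1>0$ such that, if $4\ell\le r_0$ and $\ell\sqrt{\Gamma(\ell)}\le c_1\sigma$, then $\mathcal E_*(\sigma)\ge\ell/4$.*

*Proof.* Put $s=\ell^2\Gamma(\ell)/\sigma^2$. Let $P_1$ and $P_2$ be the laws of $q$ when $\tau$ is uniform on $[0,\ell]^2$ and on $[2\ell,3\ell]\times[0,\ell]$, respectively. Let $p^\flat$ be the part of $p$ with frequencies in $B=[-1/\ell,1/\ell]^2$, and let $P_0$ be the law of $p^\flat+\sigma W$.

Fix $b\in\{1,2\}$, and let $\tau,\tau'$ be independent and uniform on the corresponding square. The Gaussian likelihood ratio gives
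$$1+\chi^2(P_b\|P_0)=\mathbb E\exp\big(\langle p_\tau-p^\flat,p_{\tau'}-p^\flat\rangle/\sigma^2\big).$$
The frequencies in $B$ contribute at most $|\tau||\tau'|\cdot4\Gamma(\ell)/\sigma^2\le40s$ to the exponent. The others contribute the bounded real variable
$$H=\int e^{-i\xi\cdot(\tau-\tau')}d\mu(\xi),\qquad d\mu=\sigma^{-2}1_{B^c}|\mathcal Fp|^2d\xi .$$

Let $C_z=(z+[0,1)^2)/\ell$ and $\bar\mu(z)=\mu(C_z)$ for $z\in\mathbb Z^2$. The definition of $\Gamma$ gives $\bar\mu(z)\le Cs/(1+|z|^2)$. Consequently $\|\bar\mu\|_{n/(n-1)}\le Cns$ for every $n\ge1$, with the supremum norm when $n=1$.

A sum of points from $C_{z_1},\dots,C_{z_n}$ lies in $(z_1+\dots+z_n+[0,n)^2)/\ell$. Young's convolution inequality therefore gives
$$\sup_z\mu^{*n}(C_z)\le n^2\|\bar\mu^{*n}\|_\infty\le n^2(Cns)^n .$$
On $C_z$ we have $|\mathbb Ee^{-i\xi\cdot\tau}|^2\le C(1+z_1^2)^{-1}(1+z_2^2)^{-1}$, where now $z_1,z_2$ are the coordinates of $z$. This is summable, so
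$$\mathbb EH^n=\int|\mathbb Ee^{-i\xi\cdot\tau}|^2d\mu^{*n}(\xi)\le Cn^2(Cns)^n .$$
Since $n!\ge(n/e)^n$, we obtain $\mathbb Ee^H\le1+Cs$ for small $s$.

If $c_1$ is small, both $P_1$ and $P_2$ are thus within total variation distance $1/10$ of $P_0$. An estimator with accuracy $\ell/4$ would distinguish $P_1$ from $P_2$ with both error probabilities at most $1/4$. That requires total variation distance at least $1/2$, a contradiction. $\square$

### B.4 Proof of the theorem

Let $M\ge\max\{1,4/c_1\}$ be a large constant. Whenever $w_n\ge c_1$, define
$$n^+=n+\lceil\log_2(Mw_n)\rceil\ge n+2 .$$
Starting from $n_0$, set $n_{s+1}=n_s^+$ for as long as $w_{n_s}\ge c_1$. Then $\ell_{n_{s+1}}\ge\sigma/(2M\sqrt{\Phi(\ell_{n_s})})$. Since $\Phi(\ell_{n_0}\rho)\le\ell_{n_0}^{-2}\Phi(\rho)$, induction gives
$$\ell_{n_s}\ge\ell_{n_0}R_s^\Phi\Big(\frac\sigma{2M}\Big)\ge\frac{r_0}8R_s^\Phi\Big(\frac\sigma{2M}\Big). \tag{12}$$

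If the sequence stops at $n_s$, Lemma 4 gives $\mathcal E_*\ge\ell_{n_s}/4$. If it never stops, (12) gives $R^\Phi_\infty(\sigma/2M)=0$. This proves (iii). It also proves (i) if the sequence stops at some $s\le2k$, and, by (4), it proves (ii) if the sequence stops at some $s\le k$. We may therefore assume that all indices used below exist.

Say that round $t$ has property $\mathcal P(n,b)$ if
$$x_j(t)\le\tfrac14\,2^{-b(j-n)}\quad\text{for all }j\ge n .$$
Round $0$ has $\mathcal P(n_0,b)$ for every $b$.

**General profiles.** We claim that $\mathcal P(n,\frac12)$ at round $t$ implies $\mathcal P(n'',\frac12)$ at round $t+1$, where $n'=n^+$ and $n''=(n')^+$. Fix $j\ge n''$ and split the terms of (9) at $n'$.

For $n\le i\le n'$, (8) gives $\beta_{i,j}\le2^{n'-j}w_{n'}\le2^{n''-j}/M$. Also $\sum_{i>n}x_{i-1}(t)\le1$. These terms, including $\beta_{n,j}$, contribute at most $C2^{n''-j}/M$.

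For $i>n'$, we use $2^{(n''-n)/2}\ge M\sqrt{w_nw_{n'}}\ge Mw_{n'}$ to obtain
$$x_{i-1}(t)\le\frac{2^{-(i-n'')/2}}{Mw_{n'}} .$$
Since $w_i,w_j\le w_{n'}$, these terms contribute at most
$$\frac CM\,2^{-(j-n'')/2}\Big(\sum_{r\le0}2^{r/2}+\sum_{r>0}(r+1)2^{-r/2}\Big),$$
and both series converge.

Finally, $n''\ge n+4$ gives $x_j(t)\le\frac1{16}2^{-(j-n'')/2}$. Altogether
$$x_j(t+1)\le\big(\tfrac1{16}+C/M\big)2^{-(j-n'')/2},$$
which proves the claim for a large absolute $M$. Hence $x_{n_{2k}}(k)\le1/4$.

**Regular profiles.** We claim that $\mathcal P(n,1)$ at round $t$ implies $\mathcal P(n^+,1)$ at round $t+1$. By (3), $w_i\le\sqrt L\,2^{-\alpha(i-n)}w_n$ for $i\ge n$. For $j\ge n^+$, the bracket in (9) is therefore at most
$$2^{n-j}\Big(\sum_{i=n}^jw_i+w_j\sum_{r\ge1}(r+1)2^{-r}\Big)\le C_{\alpha,L}\,2^{n-j}w_n\le\frac{C_{\alpha,L}}M\,2^{n^+-j}.$$
Also $x_j(t)\le\frac1{16}2^{n^+-j}$. The claim follows for $M$ large in terms of $\alpha$ and $L$. Hence $x_{n_k}(k)\le1/4$.

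**From information to error.** Suppose that $x_n(k)\le1/4$. By Pinsker's inequality, the law of $(\tau,Y_k)$ is within total variation distance $1/\sqrt{32}<1/5$ of the law that makes $\tau$ and $Y_k$ conditionally independent given $D_n$. Under the latter law, $\tau$ is uniform on $D_n$ given $(D_n,Y_k)$. It then lies within $\ell_n/4$ of the estimate with probability less than $1/5$.

The true success probability is thus less than $2/5$, and $\mathcal E_{k,m}\ge\ell_n/4$. Taking $n=n_{2k}$ in (12) proves (i). Taking $n=n_k$, and removing the factor $2M$ by (4), proves (ii). $\square$

## Appendix C. Proof of the Results on Optimality

### C.1 Proof of Theorem 3

Apply Theorem 2 with $\Phi=m\Gamma\le m\kappa\gamma$. Monotonicity gives $R_k^\Phi(s)\ge R_k(s/\sqrt{m\kappa})$, which proves the lower bound in (a). If $\gamma$ is regular, so is $\Phi$, with constants independent of $m$, because $\gamma\asymp\Gamma$. Theorem 2(ii) and (4) then give the lower bound in (b). Theorem 2(iii) with $m=1$, together with (4), gives $\mathcal E_*\ge cR_\infty(\sigma)$.

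For the upper bounds, take $\rho_{j+1}=\min\{1,b_j\sigma/\sqrt{\gamma(\rho_j)}\}$. Use $b_j=C\sqrt{\log2k}$ in (a) and $b_j=C\sqrt{k-j}$ in (b). Since $b_j$ is nonincreasing, so is $\rho_j$. Omit any initial levels with $\rho_{j+1}=1$.

For the remaining levels, (5) is at most $C_d\sum_j\exp(-c_dr_0^2b_j^2)$. This is at most $1/4$ when $C$ is large, so $\mathcal E_{k,d}\le\rho_k$. This proves (a). In (b), the product in (4) is bounded uniformly in $k$, so $\rho_k\le CR_k(\sigma)$. Letting $k\to\infty$ gives $\mathcal E_*\le CR_\infty(\sigma)$. $\square$

### C.2 Proof of Corollary 1

For $\Phi(\rho)=\rho^{2\alpha-2}$ and $s\le1$, the recursion gives
$$R_k^\Phi(s)=s^{(1-(1-\alpha)^k)/\alpha}. \tag{13}$$
The rates follow from Theorem 3(b), monotonicity and (4). For $\alpha<1$, the ratio $\mathcal E_{k,m}/\sigma^{1/\alpha}$ has order $\exp\big((1-\alpha)^k\log(1/\sigma)/\alpha\big)$, which gives the number of rounds. $\square$

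### C.3 Proof of Corollary 2

Among sets of area at most $m/\rho^2$, the integral of $|\xi|^{-2\alpha}$ is largest on a centered disk. Hence
$$\Gamma_m(\rho)\le\Phi(\rho):=C(\sqrt m/\rho)^{2-2\alpha}.$$
In particular, $p$ is balanced. Theorem 2(ii) and (13) give the second term of the lower bound. Theorem 2(iii) with $m=1$ gives the first.

For the upper bound, we run several levels within one round. Suppose that a round starts at size $\rho$ and uses the sizes $\rho2^{-i}$ for $0\le i\le n$. On the good event of Theorem 1, the reference point at size $\rho2^{-i}$ is a grid point within $2r_0\rho$ of the first reference point. There are at most $C4^i$ such grid points, and we measure the inner products for all of them in advance. This takes at most $2+C(4^n-1)$ measurements. Choose the largest $n\ge0$ for which this is at most $m$, so that $2^n\asymp\sqrt m$.

Express sizes in the units $x=\rho/\sigma^{1/\alpha}$. A level that passes from $x$ to $x'$ contributes at most $C\exp(-c\,x'^2x^{2\alpha-2})$ to (5). Fix a large constant $M$. In round $t=0,\dots,k-1$, starting from size $x_t$, proceed as follows.

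1. Halve the size $n$ times. If a halving would take the size below $M$, stop the whole algorithm and return the current estimate.
2. From the resulting size $y=2^{-n}x_t$, pass to $x_{t+1}=\min\{y,M\sqrt{k-t}\,y^{1-\alpha}\}$. Omit this level if $x_{t+1}=y$.

The total failure probability is at most
$$C\sum_{i\ge0}e^{-c(2^iM)^{2\alpha}}+C\sum_{i\ge1}e^{-cM^2i}\le1/4 .$$
If the algorithm stops early, its error is at most $2M\sigma^{1/\alpha}$. Otherwise $x_{t+1}\le M\sqrt{k-t}\,(2^{-n}x_t)^{1-\alpha}$ for every $t$. Iterating from $x_0=\sigma^{-1/\alpha}$ gives
$$\sigma^{1/\alpha}x_k\le C\big(\sigma2^{-n(1-\alpha)}\big)^{(1-(1-\alpha)^k)/\alpha}.\qquad\square$$

### C.4 Proof of Corollary 3

Theorem 2 applies with $m=1$ and $\Phi(\rho)=A^2\rho^{-2}$, for which $R_k^\Phi(s)=\min\{1,s/A\}^k$. Part (iii) gives (b). Part (i) shows that accuracy $\varepsilon$ from $k$ inner products requires $\varepsilon\ge cr_0(c\sigma/A)^{2k}$, which is the lower bound in (a).

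For the upper bound, (2) holds on $[\varepsilon,1]$ with $\kappa=A^3$. Take $\rho_j=\max\{\varepsilon,\sigma^{j/2}\}$ and $k=\lceil2\log(1/\varepsilon)/\log(1/\sigma)\rceil$. Then (5) is at most $Cke^{-c/\sigma}$, which is at most $1/4$ in the stated range. $\square$

## Appendix D. Proof of Proposition 1

By Lemma 1, it suffices to bound $\Gamma$ above and $\gamma$ below. If the distributions $\partial_ip_\lambda$ are linearly independent for each $\lambda$, then $\gamma(1)>0$, because $K_1$ is injective and $G_1$ is continuous on $\Lambda$. A positive lower bound on $\gamma$ at a small scale implies this independence. Since $\gamma\ge\gamma(1)$ on $(0,1]$, we only need lower bounds for small $\rho$.

**(a)** We have $\gamma\ge\gamma(1)>0$ and $\Gamma\le\sup_\lambda\|\nabla p_\lambda\|^2<\infty$.

**(b)** Uniformly in $\lambda$, the measure $|\nabla p_\lambda|$ has bounded total mass and gives mass at most $Cr$ to every disk of radius $r$. Thus $K_\rho|\nabla p_\lambda|$ has $L^1$ norm at most $C$ and $L^\infty$ norm at most $C/\rho$. For a square $B$ of side $1/\rho$ centered at $\eta$,
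$$\int_B|\mathcal F\nabla p_\lambda|^2\le C\|K_\rho(e^{-i\eta\cdot X}\nabla p_\lambda)\|^2\le C\big\|K_\rho|\nabla p_\lambda|\big\|^2\le C/\rho .$$

For the lower bound, fix $\lambda_1$, a unit vector $\zeta_1$, and a transversal edge point $X_1$. Take a small disk $U$ centered at $X_1$, and let $(\lambda,\zeta)$ be close to $(\lambda_1,\zeta_1)$. In $U$, the measure $\sum_i\zeta^i\partial_ip_\lambda$ is the sum of a bounded function and a weighted arc length on a $C^1$ arc. The weight has constant sign and modulus at least $c$.

The arc contains a connected piece of diameter at least $c$ in the concentric disk of half the radius. At points within $\rho$ of this piece, the blurred measure has modulus at least $c/\rho-C$, since the part outside $U$ contributes $O(1)$. These points cover an area of at least $c\rho$. Hence $\zeta^TG_\rho(\lambda)\zeta\ge c/\rho$ for small $\rho$. Compactness makes the bound uniform in $(\lambda,\zeta)$.

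**(c)** We use Gaussian concentration [23]. If a centered Gaussian vector $Y$ in a Hilbert space has variance at most $v$ in every unit direction, then $\operatorname{Var}\|Y\|\le v$ and
$$P\big(\big|\|Y\|-\mathbb E\|Y\|\big|>t\big)\le2e^{-t^2/2v}.$$
Below, $N$ runs over the powers of two.

For the upper bound, an affine change of variables gives $\Gamma(\rho)\le C[\nabla p]_\rho^2$. Since $\mathcal F\chi$ decays rapidly, $\mathbb E|\mathcal Fp(\xi)|^2\le C(1+|\xi|)^{-2-2\alpha}$. For $B=N(z+[0,1)^2)$, the vector $Y=1_B|\xi|\mathcal Fp$ therefore satisfies $\mathbb E\|Y\|^2\le CN^{2-2\alpha}$.

Multiplication by $\chi$ is bounded on $H^{-1-\alpha}$, so we may take $v=C(1+|z|)^{-2\alpha}$ for this vector. For a large $C'$,
$$P(\|Y\|>C'N^{1-\alpha})\le2\exp\big(-N^{2-2\alpha}(1+|z|)^{2\alpha}\big).$$
This is summable over $N$ and $z$. By the Borel–Cantelli lemma, $\Gamma(\rho)\le C\rho^{2\alpha-2}$ almost surely, with a random constant.

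For the lower bound, let $\zeta$ be a unit vector. Then $\sum_i\zeta^i\partial_ip_\lambda=(V\cdot\nabla p)\circ a(\lambda,\cdot)$, where $V$ is an affine vector field whose coefficient norm satisfies $\|V\|\asymp1$. The distribution $V\cdot\nabla p$ differs from $\operatorname{div}(Vp)$ by a function bounded in $L^2$. It therefore suffices to show that, for large $N$ and all affine $V$,
$$J_N(V):=\int_{|\xi|\le N}|\xi\cdot\mathcal F(Vp)(\xi)|^2d\xi\ \ge\ cN^{2-2\alpha}\|V\|^2 .$$
We have
$$\mathbb EJ_N(V)=c\int_{|\xi|\le N}\int|\xi\cdot\mathcal F(V\chi)(\eta)|^2S(\xi-\eta)\,d\eta\,d\xi\ \ge\ cN^{2-2\alpha}\int_{|\eta|\le1}|\mathcal F(V\chi)|^2 .$$
The last integral is a positive definite quadratic form in $V$, because $\mathcal F(V\chi)$ is analytic and is nonzero for $V\ne0$.

For each fixed $V$, we have $\mathbb EJ_N(V)=O(N^{2-2\alpha})$ as above, and the corresponding directional variances are bounded uniformly in $N$. Concentration and Borel–Cantelli give $J_N(V)-\mathbb EJ_N(V)=o(N^{2-2\alpha})$ almost surely. Since $J_N$ is a quadratic form on a six-dimensional space, polarization makes this uniform over $\|V\|\le1$. The required lower bound follows. $\square$
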